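# Riemannian Volume Regularization of the Kalman Policy: Sharp Bias and Uniform Gradient Dominance under Singular Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the noise covariances are singular, the prediction error of a constant-gain filter need not be coercive or have a stabilizing minimizer. Bier and Talebi restore coercivity by penalizing the norm of the gain in a Riemannian metric. We ask what happens if one penalizes the logarithm of the metric's volume density instead. For the Gaussian prediction loss, state dimension $n$ and weight $\gamma\le1/(2n)$, the resulting guarantees do not depend on the plant, the covariances or the number of outputs. The regularized cost has one stationary point. Its filter has spectral radius at most $(1-\gamma)/(1+\gamma)$ and mean-squared error within a factor $\exp(1.2n^2\gamma)$ of optimal. We determine the worst-case bias in the loss exactly for every $n$ and $\gamma$. The cost is also globally gradient dominated, with a constant of order $n^2$ that does not deteriorate as $\gamma\to0$. Gradient descent with continuation therefore reaches relative accuracy $\epsilon$ in a total number of steps logarithmic in $1/\epsilon$, even when no optimal stabilizing gain exists.

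## I. Introduction

Tuning a Kalman filter without knowing its noise covariances is a classical problem [1], [2]. Policy optimization approaches it by descending the output prediction error over the gain. The analysis rests on coercivity and gradient dominance, first established for the linear quadratic regulator (LQR) [3], [4] and then for filtering with positive definite covariances [5], [6].

Both properties can fail for singular covariances. Bier and Talebi [7] recover them with the penalty $\gamma\operatorname{tr}[(I+LL^\top)Y_L]$, where the observability Gramian $Y_L$ defines the Riemannian metric of [8]. This amounts to adding $\gamma I$ to both covariances. Their smoothness and gradient dominance constants contain factors $1/\gamma$, and their bias bound presupposes an optimal stabilizing gain. For the LQR, Liu [9] shows that deficient excitation can drive the gradient flow to the stability boundary, and that added excitation of size $\gamma$ then leaves a margin of order $\sqrt\gamma$.

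Since the covariances are unknown, a regularizer must be chosen without them. This suggests a question: *can one regularizer give a benign landscape, a prescribed stability margin and a small bias for all covariances at once?*

In this paper we show that the volume of the same metric does so. Its density is $(\det Y_L)^{m/2}$ for $m$ outputs, so the penalty is $\gamma\log\det Y_L$. With several outputs, we also learn a weight on the outputs. The penalty itself has precedents. Log-volume penalties in statistics are Jeffreys-prior penalties [10], and for one output ours is, up to a constant, the squared cepstral norm of [11]. Teng, Wang and Gao [12] use the log-determinant of a Lyapunov solution as a barrier to compute stationary points in mean-variance LQR. To our knowledge, none of the uniform guarantees below was known.

We make three contributions, after formulating the problem (§II) and the algorithm (§III). First, we prove uniqueness of the stationary point, a universal stability margin and the exact worst-case bias (§IV). Second, we prove gradient dominance uniformly in $\gamma$ and the problem data, and bound the total number of gradient steps (§V). Third, we show that the penalty of [7] has a strictly worse trade-off, and that no coercive penalty added to the unweighted error has uniformly small bias (§VI). Gradients are exact throughout; we do not prove sample complexity bounds.

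## II. Background and Problem Formulation

Consider
$$x(t+1)=Ax(t)+\xi(t),\qquad y(t)=Hx(t)+\omega(t),$$
with $x(t)\in\mathbb R^n$, $y(t)\in\mathbb R^m$ and a known observable pair $(A,H)$. The noises are zero-mean, white and mutually uncorrelated, with unknown covariances $Q,R\succeq0$.

**Notation.** For a Schur stable $F$, $\mathbb L(F,S)$ solves $X=FXF^\top+S$. The symbol $\int$ denotes the average over $|z|=1$, and $\|f\|_2^2=\int\|f\|_F^2$. Unmarked matrix norms are operator norms. The operator $\Lambda$ multiplies the $k$th Fourier coefficient by $|k|$. For smooth $v$,
$$\Lambda v(z)=\mathrm{p.v.}\int_\zeta\frac{2\,(v(z)-v(\zeta))}{|z-\zeta|^2}.\tag{1}$$

### A. Kalman policies and their error spectra

A gain $L$ defines the filter $\hat x(t+1)=A\hat x(t)+L(y(t)-H\hat x(t))$. Put $A_L=A-LH$, $p_L(z)=\det(zI-A_L)$ and $\mathcal S=\{L:\rho(A_L)<1\}$. For $L\in\mathcal S$, the steady-state error $y-H\hat x$ has spectral density
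$$\Phi_L=G_LQG_L^*+(I-G_LL)R(I-G_LL)^*,\qquad G_L=H(zI-A_L)^{-1},$$
and covariance $\Sigma_L=\int\Phi_L$. The goal is to approach
$$J_*=\inf_{L\in\mathcal S}J_{\rm MSE}(L),\qquad J_{\rm MSE}(L)=\operatorname{tr}\Sigma_L .$$

We assume only that $\det\Phi_L\not\equiv0$, meaning that no combination of the outputs is perfectly predictable. This holds, for example, if $HQH^\top+R\succ0$. Zeros on the unit circle are allowed with any multiplicity.

**Lemma 1.** *Let $L,L'\in\mathcal S$ and $T=I-G_{L'}(L'-L)$.*

1. *We have $T^{-1}=I+G_L(L'-L)$, $\det T=p_L/p_{L'}$, $G_{L'}=TG_L$ and $\Phi_{L'}=T\Phi_LT^*$.*
2. *The function $\phi=|p_L|^2\det\Phi_L$ does not depend on $L$. It equals $\sigma^2|q|^2$, where $\sigma>0$ and $q$ is real and monic of degree $n$, with roots in the closed unit disc.*
3. *There is $\Sigma_*\succ0$ with $\det\Sigma_*=\sigma^2$ and $\Sigma_L\succeq\Sigma_*$ for all $L\in\mathcal S$. The sublevel sets of $J_{\rm MSE}$ are bounded.*

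*Proof.* Part 1 follows from the resolvent identity and Sylvester's determinant identity.

By the Schur complement formula, each minor of a transfer matrix with state matrix $A_L$ is a polynomial of degree at most $n$ divided by $p_L$. The Cauchy–Binet and Fejér–Riesz theorems then give part 2.

For part 3, fix $L$. By the Wiener–Masani theorem [13], a spectral density with integrable log-determinant factors as $\Phi_L=\Psi\Sigma_*\Psi^*$, where $\Psi=I+\sum_{k\ge1}\Psi_kz^{-k}$ is square integrable and $\log\det\Sigma_*=\int\log\det\Phi_L$. Here this integral is $\log\sigma^2$. Write $T\Psi=I+\sum_{k\ge1}C_kz^{-k}$. Then
$$\Sigma_{L'}=\Sigma_*+\sum_{k\ge1}C_k\Sigma_*C_k^\top\succeq\Sigma_*.$$
A bound on $\operatorname{tr}\Sigma_{L'}$ bounds $C_1,\dots,C_n$, and hence the first $n$ coefficients $HA_L^{k-1}(L'-L)$ of $T^{-1}=\Psi(T\Psi)^{-1}$. By observability it bounds $L'$. ∎

## III. Volume Regularization and the Algorithm

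Let $\theta=(L,W)$, where $L\in\mathcal S$ and $W\succ0$ is $m\times m$. Put $Y_\theta=\mathbb L(A_L^\top,H^\top WH)\succ0$ and $Y_L=Y_{(L,I)}$. The *volume-regularized cost* is
$$J_\gamma(\theta)=\operatorname{tr}(W\Sigma_L)-\log\det W+\gamma\log\det Y_\theta .$$
For $\gamma=0$ this is the Gaussian prediction loss. We measure accuracy by
$$\mathcal R(\theta)=J_0(\theta)-m-\log\det\Sigma_*\ \ge\ \log\frac{\det\Sigma_L}{\det\Sigma_*}\ \ge\ 0.$$
All eigenvalues of $\Sigma_*^{-1}\Sigma_L$ are at least one, so
$$\Sigma_L\preceq e^{\mathcal R(\theta)}\Sigma_*,\qquad J_{\rm MSE}(L)\le e^{\mathcal R(\theta)}J_* .\tag{2}$$
Gradients are taken in the following extension of the metric of [7], [8]:
$$\|(\dot L,\dot W)\|_\theta^2=2\operatorname{tr}(\dot L^\top Y_\theta\dot LW^{-1})+\operatorname{tr}\big[(W^{-1}\dot W)^2\big].$$

To each $\theta$ we attach the functions
$$g=W^{1/2}G_LY_\theta^{-1/2},\quad D=gg^*,\quad \Pi=g^*g,\quad P=W^{1/2}\Phi_LW^{1/2},\quad \Delta=P+\gamma D-I,$$
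and the matrices
$$F=Y_\theta^{1/2}A_LY_\theta^{-1/2},\qquad X=\mathbb L(A_L,\,Q+\gamma Y_\theta^{-1}+LRL^\top),$$
$$E=A_LXH^\top-LR,\qquad K=Y_\theta^{1/2}EW^{1/2},\qquad \Delta_0=W^{1/2}(HXH^\top+R)W^{1/2}-I.$$
The formula for $X$ shows the mechanism. The regularizer adds process noise $\gamma Y_\theta^{-1}$, which is small in the directions that the current filter amplifies.

To compare a *base* $\theta$ with a *target* $\theta'=(L',W')$, take $T$ from Lemma 1 and set
$$Z=W^{-1/2}T^*W'TW^{-1/2},\qquad M=\int g^*Zg=Y_\theta^{-1/2}Y_{\theta'}Y_\theta^{-1/2}.$$
Let $(e^{s_i(z)},u_i(z))$ and $(e^{t_j},v_j)$ be orthonormal eigenpairs of $Z(z)$ and $M$. Put $\nu_{ij}=|u_i^*gv_j|^2$ and $\psi(s)=e^s-1-s\ge0$.

**Lemma 2.** *If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $A_L$, then*
$$\Pi=I+\sum_{k\ge1}\big(F^kz^{-k}+(F^\top)^kz^k\big),\qquad \operatorname{tr}D=\sum_j\frac{1-|\lambda_j|^2}{|z-\lambda_j|^2}=n-\Lambda\log|p_L|^2.\tag{3}$$
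*Moreover, $\Delta=h+h^*$ with $h=\frac12\Delta_0+gK$, and*
$$\|\operatorname{grad}J_\gamma(\theta)\|_\theta^2=\|\Delta\|_2^2=\|\Delta_0\|_F^2+2\|K\|_F^2 .$$
*For every target $\theta'$,*
$$J_\gamma(\theta')-J_\gamma(\theta)=\int\operatorname{tr}[\Delta\log Z]+\int\operatorname{tr}[P\psi(\log Z)]+\gamma\int\sum_{i,j}\nu_{ij}\psi(s_i-t_j),\tag{4}$$
$$J_\gamma(\theta')-J_\gamma(\theta)\le\int\operatorname{tr}[\Delta(Z-I)]+\int\operatorname{tr}\psi(\log Z).\tag{5}$$

*Proof.* We have $g=C(zI-F)^{-1}$ with $C^\top C=I-F^\top F$. Hence $\Pi=(I-zF^\top)^{-1}+(I-\bar zF)^{-1}-I$, which gives (3).

The function $W^{-1/2}(I+\Delta)W^{-1/2}$ is the error spectrum under process noise $Q+\gamma Y_\theta^{-1}$. Its autocovariances are $HXH^\top+R$ at lag zero and $HA_L^{k-1}E$ at lag $k\ge1$. Thus $\Delta=h+h^*$. The formula for $\|\Delta\|_2$ follows from $\int g=0$ and $\int\Pi=I$.

By Lemma 1,
$$J_\gamma(\theta')-J_\gamma(\theta)=\int\operatorname{tr}[P(Z-I)-\log Z]+\gamma\log\det M .$$
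The bound $\log\det M\le\operatorname{tr}(M-I)=\int\operatorname{tr}[D(Z-I)]$ gives (5). Since $\int\sum_i\nu_{ij}=1$ and $\int\sum_i\nu_{ij}e^{s_i}=e^{t_j}$,
$$\log\det M-\int\operatorname{tr}[D\log Z]=\int\sum_{i,j}\nu_{ij}\psi(s_i-t_j)\ge0,\tag{6}$$
which gives (4).

Differentiating (4) at $\theta'=\theta$ yields $\mathrm dJ_\gamma=\int\operatorname{tr}(\Delta\dot Z)$, where
$$\dot Z=W^{-1/2}\dot WW^{-1/2}-gY_\theta^{1/2}\dot LW^{-1/2}-(gY_\theta^{1/2}\dot LW^{-1/2})^*.$$
The map $(\dot L,\dot W)\mapsto\dot Z$ is an isometry whose range contains $\Delta$. Hence the gradient has norm $\|\Delta\|_2$. ∎

Inequality (6) is a form of the geodesic convexity of log-determinants used in robust covariance estimation [14].

### A. The learning algorithm

Let $\tau=\max_{|z|=1}\|g\|^2$, which is at least one because $\int\Pi=I$. The algorithm keeps the geometric schedule of [7] and damps its steps in the manner of interior-point methods [15].

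> **Algorithm 1: Volume-regularized Kalman policy optimization**
>
> 1. Fix $\epsilon\in(0,\frac12]$. Choose $L_0$ with $A_{L_0}$ nilpotent. Set $L=L_0$, $W=\Sigma_{L_0}^{-1}$ and $\gamma=1/(60n^2)$.
> 2. While $\|\Delta\|_2^2>\gamma/(1800n^2)$, set $\eta=\frac18(1+\sqrt\tau\,\|\Delta\|_2)^{-1}$ and $\Gamma=I+\frac\eta2\Delta_0$, and update simultaneously
> $$L\leftarrow L+\eta EW^{1/2}\Gamma^{-1}W^{1/2},\qquad W\leftarrow W^{1/2}\Gamma^{-2}W^{1/2}.$$
> 3. If $33n^2\gamma\le\epsilon$, return $L$. Otherwise halve $\gamma$ and go to step 2.

To first order in $\eta$, the update is $-\eta\operatorname{grad}J_\gamma$. The covariances enter only through $\Sigma_L$ and
$$\nabla J_{\rm MSE}(L)=2Y_L\big(LR-A_L\mathbb L(A_L,Q+LRL^\top)H^\top\big).$$
Both are steady-state second moments of filtered measurements [5], [7], and we assume an oracle that returns them. Everything else is computed from $A$, $H$ and $\theta$.

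## IV. Stability Margin and Bias

**Proposition 1.** *Let $0<\gamma<1/n$.*

1. *The sublevel sets of $J_\gamma$ are compact.*
2. *There is exactly one stationary point $\theta_\gamma=(L_\gamma,W_\gamma)$, and it is the global minimizer.*
3. *At $\theta_\gamma$ we have $\Pi\preceq\gamma^{-1}I$, and*
$$\rho(A_{L_\gamma})\le\frac{1-\gamma}{1+\gamma},\qquad \|F^k\|^2\le\frac1{\gamma(k+1)}\quad(k\ge0).$$

*Proof.* The observability matrix $O_L$ of $(A_L,H)$ arises from that of $(A,H)$ by adding to each row a combination of earlier rows. The minor on the first $n$ independent rows is therefore the same for all $L$. Since $Y_L\succeq O_L^\top O_L$, we get $\det Y_L\ge c>0$. If $w_i$ are the eigenvalues of $W$, then
$$J_\gamma\ge\sum_i\big(\lambda_{\min}(\Sigma_*)w_i-\log w_i\big)+\gamma n\log\min_iw_i+\gamma\log c.$$
As $\gamma n<1$, on a sublevel set the $w_i$ stay in a compact subset of $(0,\infty)$. Then $\operatorname{tr}\Sigma_L$ and $\det Y_L$ are bounded, and $L$ is bounded by Lemma 1. It follows that $O_L^\top O_L\succeq c'I$ for some $c'>0$, so $Y_L$ is bounded. A unit eigenvector $v$ of $A_L$ with eigenvalue $\lambda$ satisfies $(1-|\lambda|^2)v^*Y_Lv=\|Hv\|^2\ge c'/n$. Thus $|\lambda|$ stays away from one. This proves part 1 and the existence of a minimizer.

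At a stationary point $\Delta=0$, so (4) shows that it is a global minimizer. Since $P\succ0$ almost everywhere, any other minimizer has $Z\equiv I$, that is, $T^*W'T=W$. Averaging this identity and its log-determinant gives
$$W=W'+(L'-L)^\top Y_{\theta'}(L'-L),\qquad\det W=\det W'.$$
Hence $\theta'=\theta$.

Finally, $\gamma D=I-P\preceq I$, so $\gamma\Pi\preceq I$. If $Fv=\lambda v$ with $\|v\|=1$, then (3) gives $v^*\Pi v=(1-|\lambda|^2)/|z-\lambda|^2$. Therefore, at every $\theta$,
$$\frac{1+\rho(A_L)}{1-\rho(A_L)}\le\tau,\tag{7}$$
and $\tau\le1/\gamma$ at $\theta_\gamma$. Since $\|F\|\le1$, we also have
$$(k+1)(F^k)^\top F^k\preceq\sum_{j\ge0}(F^j)^\top F^j\preceq\int\Pi^2\preceq\gamma^{-1}I.\qquad∎$$

The bias is governed by
$$b=\prod_{j=1}^n\frac{1-j\gamma}{1+j\gamma},$$
through the following inequality. Its proof borrows the Bethe vector of a Wronskian [16] and the $\mathfrak{sl}_2$ operator of Tarasov and Varchenko [17, §2.5]. We verify the required identity directly.

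**Lemma 3.** *Let $0<\gamma<1/n$ and $r=\prod_{j=1}^n(z-\lambda_j)$ with $|\lambda_j|<1$. Put $d_r=\sum_j(1-|\lambda_j|^2)/|z-\lambda_j|^2$. Then*
$$\int\log|1-\gamma d_r|\ge\log b,$$
*with equality if $|r|^2(1-\gamma d_r)$ is a positive multiple of $|z-1|^{2n}$.*

*Proof.* Put $N=1/\gamma$, $\tilde r=\prod_j(1-\bar\lambda_jz)$ and
$$w=Nr\tilde r-z(r'\tilde r-r\tilde r').$$
On the circle, $w=z^n|r|^2(N-d_r)$. The Mahler measure $\exp\int\log|w|$ is continuous in the coefficients, so we may assume that the $\lambda_j$ are distinct and nonzero. Then $w$ has $2n$ nonzero roots $a_i$, counted with multiplicity, and none of them is a $\lambda_j$. Since $w(0)=Nr(0)$, Jensen's formula reduces the claim to
$$\prod_j|\lambda_j|\ge b\prod_i\min(1,|a_i|).\tag{8}$$

Put $f_{ji}=a_i/(a_i-\lambda_j)$ and, for $l\ne j$, $c_{jl}=\lambda_l/(\lambda_l-\lambda_j)$. Then
$$c_{jl}+c_{lj}=1,\qquad f_{ji}f_{li}=c_{jl}f_{li}+c_{lj}f_{ji},\qquad \sum_if_{ji}=N+1+2\sum_{l\ne j}c_{jl}.\tag{9}$$
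The last identity restates $zw'/w=1-N+zr''/r'$ at $z=\lambda_j$.

We work in $\mathbb C[x_1,\dots,x_{2n}]/(x_1^2,\dots,x_{2n}^2)$, with the monomials as an orthonormal basis. Let $S_+$ be multiplication by $\sum_ix_i$. Its adjoint $S_-$ deletes one variable from a monomial in all possible ways. Put
$$f_j=\sum_if_{ji}x_i,\qquad f_\alpha=\prod_{j\in\alpha}f_j,\qquad f^{(k)}=\sum_{|\alpha|=k}f_\alpha\qquad(\alpha\subseteq\{1,\dots,n\}).$$
A variable deleted from the factor $f_j$ ranges over those not used by the other factors. Together with (9), this gives
$$S_-f_\alpha=\sum_{j\in\alpha}\Big[\Big(\sum_if_{ji}\Big)f_{\alpha\setminus j}-\sum_{l\in\alpha\setminus j}\Big(\sum_if_{ji}f_{li}x_i\Big)f_{\alpha\setminus\{j,l\}}\Big]=\sum_{j\in\alpha}\Big(N+1+2\sum_{l\notin\alpha}c_{jl}\Big)f_{\alpha\setminus j}.$$
Summing over $|\alpha|=n-s+1$ and using $c_{jl}+c_{lj}=1$ yields $S_-f^{(n-s+1)}=s(N+s)f^{(n-s)}$. With $(\cdot)_s$ the rising factorial, it follows that
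$$\prod_{j=1}^n\Big(f_j-\sum_ix_i\Big)=\sum_{s=0}^n(-S_+)^sf^{(n-s)}=\mathcal Tf^{(n)},\qquad \mathcal T=\sum_{s=0}^n\frac{(-1)^sS_+^sS_-^s}{s!\,(N+1)_s}.\tag{10}$$

The operators $S_\pm$ give the standard action of $\mathfrak{sl}_2$ on $(\mathbb C^2)^{\otimes2n}$, and the degree-$n$ part is its zero-weight space. That space is an orthogonal sum of components of spin $l=0,\dots,n$. On spin $l$, the operator $S_+^sS_-^s$ equals $(l+s)!/(l-s)!$ for $s\le l$ and zero otherwise. By the Chu–Vandermonde identity, $\mathcal T$ acts there as
$$\sum_{s=0}^l\frac{(-l)_s(l+1)_s}{s!\,(N+1)_s}=\prod_{j=1}^l\frac{N-j}{N+j}\ge b .$$
Thus $\|\mathcal Tf^{(n)}\|\ge b\|f^{(n)}\|$. Also $f^{(n)}\neq0$, because $S_-^nf^{(n)}=n!\,(N+1)_n$.

On the other hand, $f_{ji}-1=(\lambda_j/a_i)f_{ji}$. So the left side of (10) arises from $f^{(n)}$ by multiplying the coefficient of each $x_{i_1}\cdots x_{i_n}$ by $\prod_j\lambda_j/(a_{i_1}\cdots a_{i_n})$. Comparing norms proves (8).

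In the stated equality case, $w$ is a nonzero multiple of $(z-1)^{2n}$. Since $w(\lambda_j)=-\lambda_jr'(\lambda_j)\tilde r(\lambda_j)$, the $\lambda_j$ are then distinct and nonzero. All $a_i$ equal one, so $f^{(n)}$ is a multiple of $S_+^n1$, which has spin $n$. Now (10) gives $\prod_j\lambda_j=b$. ∎

A maximum principle extends this scalar inequality to any number of outputs with no loss.

**Theorem 1.** *For $0<\gamma<1/n$ and all $A,H,Q,R$ as in §II,*
$$\mathcal R(\theta_\gamma)\le\sum_{j=1}^n\log\frac{1+j\gamma}{1-j\gamma}-n\gamma .\tag{11}$$
*Equality holds for every $n$ and $\gamma$ when $m=1$, $A$ is a Jordan block with eigenvalue one, $Q=0$ and $R=1$. For $\gamma\le1/(2n)$, the right side is $n^2\gamma+O(n^4\gamma^3)$ and is at most $1.2n^2\gamma$.*

*Proof.* Let $u=\log|p_{L_\gamma}|^2-\log\det W_\gamma$. At $\theta_\gamma$ we have $P=I-\gamma D$ with $0\preceq\gamma D\preceq I$. By Lemma 1 and (3),
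$$\phi e^{-u}=\det(I-\gamma D)\ge1-\gamma\operatorname{tr}D=1-n\gamma+\gamma\Lambda u .$$

Consider an auxiliary observable single-output system with characteristic polynomial $q$, no process noise and measurement variance $\sigma^2$. Its function $\phi$ is the same. Let $r$ be the closed-loop characteristic polynomial of its regularized minimizer, and let $\tilde u$ be its version of $u$. Then
$$\phi e^{-\tilde u}=1-\gamma d_r=1-n\gamma+\gamma\Lambda\tilde u .$$

We claim that $u\le\tilde u$. At a positive maximum of $u-\tilde u$, formula (1) gives
$$0\le\gamma\Lambda(u-\tilde u)\le\phi\,(e^{-u}-e^{-\tilde u})\le0 .$$
Equality in the first inequality forces $u-\tilde u$ to be constant. The display then holds everywhere, which is impossible where $\phi>0$. This proves the claim.

By Lemma 3,
$$-\log\det W_\gamma=\int u\le\int\tilde u=\log\sigma^2-\int\log(1-\gamma d_r)\le\log\sigma^2-\log b .\tag{12}$$
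Adding $\operatorname{tr}(W_\gamma\Sigma_{L_\gamma})=\int\operatorname{tr}P=m-n\gamma$ gives (11).

For the Jordan block, $\phi=|z-1|^{2n}$ and the system is its own auxiliary system. Both inequalities in (12) are then equalities. The last assertions follow from $\log\frac{1+x}{1-x}=2x+O(x^3)$ and $\log\frac{1+x}{1-x}\le2.2x$ on $[0,\frac12]$. ∎

Letting $\gamma\to0$ in (2) shows that $J_*=\operatorname{tr}\Sigma_*$. With one output, the weight $W$ can be eliminated.

**Corollary 1.** *Let $m=1$ and $\mu>0$. Then $J_{\rm MSE}(L)+\mu\log\det Y_L$ has a unique stationary point $L$, and*
$$J_{\rm MSE}(L)-J_*\le n^2\mu .$$
*The constant $n^2$ is best possible.*

*Proof.* A minimizer exists by the argument for Proposition 1. Given a stationary $L$, put $W=1/(J_{\rm MSE}(L)+n\mu)$ and $\gamma=\mu W<1/n$. Then $(L,W)$ is stationary for $J_\gamma$. So $L$ is the unique minimizer of $J_\gamma(\cdot,W)$, which is $W$ times the stated cost plus a constant. By (12),
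$$J_*=\sigma^2\ge\frac bW\ge\frac{1-n(n+1)\gamma}{W}=J_{\rm MSE}(L)-n^2\mu .$$
For the Jordan block, $(J_{\rm MSE}(L)-J_*)/\mu=(1-n\gamma-b)/\gamma$, which tends to $n^2$ as $\mu\to0$. ∎

## V. Convergence Analysis

Throughout this section, $0<\gamma\le1/(2n)$ and $\mathcal E=J_\gamma(\theta)-J_\gamma(\theta_\gamma)$. Proposition 1 implies $\gamma\|gBg^*\|_2^2\le\|B\|_F^2$ at $\theta_\gamma$. Uniform conditioning comes from the fact that this inequality always has slack.

**Lemma 4.** *At $\theta_\gamma$, every Hermitian $n\times n$ matrix $B$ satisfies*
$$\gamma\|gBg^*\|_2^2\le\Big(1-\frac1{11n}\Big)\|B\|_F^2 .$$

*Proof.* The quantity $\|gBg^*\|_2^2$ is the quadratic form of the self-adjoint operator $\mathcal B(B)=\int\Pi B\Pi$. Let $\beta$ be its largest eigenvalue. We may assume $\gamma\beta\ge3/4$. Replacing $B$ by $|B|$ does not decrease the form, so $\beta$ has an eigenvector $B\succeq0$.

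By (3), for $k\ge0$,
$$\mathcal B(F^k)=F^k+\sum_{j\ge1}\big(F^{k+j}(F^\top)^j+(F^\top)^jF^{k+j}\big).$$
The coefficient of $z^{-k}$ in $\Pi^2$ is this expression plus $kF^k$. Therefore $\mathcal B(\Pi(z))=\Pi(z)^2-\Lambda\Pi(z)$. Put $v=\operatorname{tr}(\Pi B)\ge0$, scaled so that $\max v=v(z_0)=1$. Pairing the last identity with $B$ gives
$$\beta v+\Lambda v=\operatorname{tr}(\Pi^2B)\le\min(\gamma^{-1},\operatorname{tr}\Pi)\,v .$$
Evaluating at $z_0$ gives $\Lambda v(z_0)\le\gamma^{-1}-\beta$. Averaging gives $\int v\le n/\beta\le a$, where $a=4n\gamma/3\le2/3$.

Among functions with $0\le v\le1$ and $\int v\le a$, the integral (1) at $z_0$ is smallest for the indicator of the arc of measure $a$ centered at $z_0$. Since $x\cot x\ge0.6$ on $(0,\pi/3]$,
$$\gamma^{-1}-\beta\ge\frac1\pi\cot\frac{\pi a}2\ge\frac{0.9}{\pi^2n\gamma}\ge\frac1{11n\gamma}.\qquad∎$$

**Proposition 2.** *For every $\theta$,*
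$$\|\operatorname{grad}J_\gamma(\theta)\|_\theta^2\ge\frac1{900n^2}\cdot\frac{\mathcal E}{1+\mathcal E},\qquad \mathcal R(\theta)\le\tfrac32n^2\gamma+31n\,\mathcal E .$$

*Proof.* Take base $\theta_\gamma$ and target $\theta$. The function $\chi(s)=\min(|s|,|s|^{1/2})$ is increasing and concave in $|s|$, and
$$|\chi(s)-\chi(t)|^2\le\chi(s-t)^2\le e\,\psi(s-t).$$
Put $V=\chi(\log Z)$ and $B=\chi(\log M)$. From (4) and $P=I-\gamma D$,
$$e\,\mathcal E\ge\int\operatorname{tr}(PV^2)+\gamma\|Vg-gB\|_2^2=\|V\|_2^2-2\gamma\int\operatorname{tr}(VgBg^*)+\gamma\|B\|_F^2 .$$
We bound the cross term by Lemma 4 and complete the square in either variable. Since $11e<30$,
$$\int\sum_i\chi(s_i)^2\le30n\,\mathcal E,\qquad\gamma\sum_j\chi(t_j)^2\le30n\,\mathcal E.\tag{13}$$
Now $\mathcal R(\theta)=\mathcal R(\theta_\gamma)+\mathcal E-\gamma\sum_jt_j$ and $|t|\le\frac14+\chi(t)^2$. With Theorem 1, this proves the second claim.

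Next we use rationality to bound $\int\sum_is_i^2$. Let
$$\varphi=\sum_i\log\cosh(s_i/2)=\log\det(I+Z)-\tfrac12\log\det Z-m\log2 .$$
By (13), $a:=\int\varphi\le15n\mathcal E$. As in Lemma 1, $\det(I+Z)$ and $\det Z$ both have the form $|r|^2/|p_L|^2$ with $\deg r\le n$. For $k\neq0$, the $k$th Fourier coefficient of $\log|z-\lambda|$ has modulus at most $1/(2|k|)$. Since $\varphi\ge0$, it follows that $|\hat\varphi_k|\le\min(a,2n/|k|)$. By Parseval's identity,
$$\int\varphi^2\le a^2+2\int_0^\infty\min(a,2n/x)^2\,dx=a^2+8na .$$
Comparing derivatives shows that $\log\cosh x\ge\sqrt{1+x^2}-1$, so $\sum_is_i^2\le8\varphi+4\varphi^2$. Consequently,
$$\|\log Z\|_2^2\le40na+4a^2\le900n^2\,\mathcal E(1+\mathcal E).\tag{14}$$

Finally, exchange base and target, which only changes the signs of the $s_i$. Then (4) gives $\mathcal E\le\|\Delta\|_2\|\log Z\|_2$, with $\Delta$ evaluated at $\theta$. Together with (14), this proves the first claim. ∎

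**Lemma 5.** *Each update in Algorithm 1 keeps $L\in\mathcal S$ and $W\succ0$, and decreases $J_\gamma$ by at least $\min(\|\Delta\|_2^2,\gamma)/108$.*

*Proof.* Let $\kappa=\sqrt\tau\|\Delta\|_2$. On the circle, $\|h\|\le\frac12\|\Delta_0\|_F+\sqrt\tau\|K\|_F\le\kappa$. By the maximum principle, $\|\eta h\|\le1/8$ on $|z|\ge1$, including at infinity. In particular $\Gamma\succ0$. The new gain $L^+$ satisfies
$$I+\eta h=W^{1/2}\big(I+G_L(L^+-L)\big)W^{-1/2}\Gamma .$$
Taking determinants shows that $p_{L^+}$ has no zero in $|z|\ge1$.

With the new point as target, $Z=(I+\eta h)^{-*}(I+\eta h)^{-1}\succeq I/2$. Put $u=(I+\eta h)^{-1}\eta h$. Then
$$Z-I+\eta\Delta=\eta uh+\eta(uh)^*+u^*u .$$
We have $\|u\|\le\frac17$, $\|u\|_F\le\frac87\eta\|h\|_F$ and $\|h\|_2\le\|\Delta\|_2/\sqrt2$. So the right side has $\|\cdot\|_2$-norm at most $\frac13\eta\|\Delta\|_2$. Since $\psi(\log t)\le(t-1)^2$ for $t\ge\frac12$, (5) shows that the cost decreases by at least
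$$\Big(\frac23\eta-\frac{16}9\eta^2\Big)\|\Delta\|_2^2\ge\frac{\|\Delta\|_2^2}{18(1+\kappa)} .$$
This suffices if $\kappa\le1$. Otherwise, $\gamma D\preceq I+\Delta$ gives $\gamma\tau\le1+2\kappa$. Then $\|\Delta\|_2^2\ge\gamma\kappa^2/(1+2\kappa)$, and the decrease is at least $\gamma/108$. ∎

**Theorem 2.** *Algorithm 1 returns a gain with*
$$J_{\rm MSE}(L)\le e^{\epsilon}J_*,\qquad\rho(A_L)\le1-\frac{\epsilon}{132n^2}.$$
*Its total number of updates is at most an absolute constant times*
$$n^2\log\frac{\det\Sigma_{L_0}}{\det\Sigma_*}+n^2\log(2n)\log\frac1\epsilon .$$
*For $m=1$, the first term is at most $n^3\log4$.*

*Proof.* When an inner loop ends, Proposition 2 gives $\mathcal E\le\gamma$, and hence $\mathcal R\le33n^2\gamma$. The accuracy claim follows from (2). At that moment we also have $\gamma\tau\le1+2\sqrt{\gamma\tau/1800}$, so $\tau\le2/\gamma$. The final weight exceeds $\epsilon/(66n^2)$, and (7) gives the margin.

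While a loop runs, $\|\Delta\|_2^2\ge\max\{\gamma,\min(\mathcal E,1)\}/(1800n^2)$. Since $\gamma\le n^{-2}$, Lemma 5 shows that each update lowers $\mathcal E$ by at least $c\min\{\gamma,(\mathcal E+\gamma)/n^2\}$, with $c>0$ absolute. A loop that starts with gap $\mathcal E_0$ thus reaches $\mathcal E\le n^2\gamma$ within $O(\mathcal E_0/\gamma)$ updates. After that, $\mathcal E+\gamma$ contracts by a factor $1-c/(2n^2)$ per update, so the loop ends within $O(n^2\log(2n))$ more.

Since $J_{\gamma/2}=\frac12(J_\gamma+J_0)$, the gap after halving $\gamma$ is at most $\frac12(\mathcal E+\mathcal R)\le17n^2\gamma$. Each loop after the first therefore costs $O(n^2\log(2n))$ updates. There are $O(\log(1/\epsilon))$ loops.

For the first loop, take the initial point $\theta_0$ as base and $\theta_\gamma$ as target. Nilpotence and (3) give $\operatorname{tr}D\equiv n$. By (6) and (14),
$$-\log\det M\le n\|\log Z\|_2\le30n^2(1+\mathcal E_0).$$
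Hence $\mathcal E_0\le\mathcal R(\theta_0)-\gamma\log\det M\le\mathcal R(\theta_0)+\frac12(1+\mathcal E_0)$. It follows that $\mathcal E_0\le2\mathcal R(\theta_0)+1$, where $\mathcal R(\theta_0)=\log(\det\Sigma_{L_0}/\det\Sigma_*)$. If $m=1$, then $\Sigma_{L_0}=\sigma^2\int|q|^2\le4^n\sigma^2$. ∎

If $\det\Phi_L\equiv0$, one can run the algorithm with $R+\delta I$, which changes the oracle by a known amount. The optimal value decreases to $J_*$ as $\delta\downarrow0$, and $\delta$ affects the step count only through the first logarithm.

## VI. Examples

We compare volume regularization with the cost
$$J_{\rm R}(L,\gamma)=J_{\rm MSE}(L)+\gamma\operatorname{tr}[(I+LL^\top)Y_L]$$
of [7] on two explicit systems.

**A polynomial trend in white noise.** Let $A$ be the upper Jordan block with eigenvalue one, $H=e_1^\top$, $Q=0$ and $R=1$. Then $J_*=1$, and no stabilizing gain attains it. Equality in (12) gives
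$$J_{\rm MSE}(L_\gamma)=(1-n\gamma)/b=1+n^2\gamma+O(\gamma^2).$$
For $n=1$ this equals $1+\gamma$. In that case $J_{\rm MSE}(L)=2/(1+A_L)$, so no gain with the margin of Proposition 1 does better.

The quantity $J_{\rm R}+\gamma$ is the mean-squared error for covariances $(\gamma I,1+\gamma)$. Since $J_*=\sigma^2$ for any single-output system, $V(\gamma)=\min_LJ_{\rm R}(L,\gamma)-1$ satisfies
$$V(\gamma)=\exp\int\log\Big(1+\gamma+\gamma\sum_{k=1}^n|z-1|^{-2k}\Big)-1-\gamma\ \asymp\ \gamma^{1/(2n)}$$
for fixed $n$ as $\gamma\to0$. Evaluating $J_{\rm R}(\cdot,\gamma/c)$ at the minimizer of $J_{\rm R}(\cdot,\gamma)$ shows that this minimizer has excess error at least $V(\gamma/c)-V(\gamma)/c$. For a large constant $c$, this is also of order $\gamma^{1/(2n)}$. Accuracy $\epsilon$ therefore requires $\gamma=O(\epsilon^{2n})$.

Such a small weight loses the margin for other covariances. Keep the plant, let $n\ge2$, and take $Q=e_{n-1}e_{n-1}^\top$. The minimizer of $J_{\rm R}$ has as its poles the stable zeros of
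$$(1+\gamma)x^n+x+\gamma\sum_{k=0}^{n-1}x^k,\qquad x=2-z-z^{-1}.$$
One of them is $1-\sqrt\gamma+O(\gamma)$. A weight that guarantees accuracy $\epsilon$ for both covariances thus leaves a margin $O(\epsilon^n)$. Volume regularization leaves a margin of order at least $\epsilon/n^2$ for all covariances.

**A faint reference sensor.** Let $A=Q=1$, $H=(1,0)^\top$ and $R=(1,\delta)^\top(1,\delta)$, with $0<\delta\le1$. The second output is a small multiple of the noise in the first. For $L=(l_1,l_2)$,
$$J_{\rm MSE}(L)=1+\delta^2+\frac{1+(l_1+\delta l_2)^2}{l_1(2-l_1)},$$
so $J_*=2+\delta^2$, attained at $L=(1,-1/\delta)$.

Add to $J_{\rm MSE}$ any fixed penalty $\Omega(L)\ge0$ that tends to infinity with $\|L\|$. Its minimizers stay bounded as $\delta\to0$. Their error therefore has lower limit at least
$$1+\min_{0<l<2}\frac{1+l^2}{l(2-l)}=\frac{3+\sqrt5}2>2.6 .$$
Hence both the Euclidean penalty and the penalty of [7] have worst-case relative bias above 30% at every positive weight. Theorem 1 holds uniformly in $\delta$, because the learned weight $W$ rescales the faint output.

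## VII. Conclusions

Penalizing the volume of the Gramian metric gives a regularizer that can be set without knowing the noise. One number $\gamma$ guarantees a stability margin of about $2\gamma$ and a worst-case relative bias of about $n^2\gamma$, and the gradient dominance constant does not depend on $\gamma$. Our convergence result uses exact second moments. A finite-sample version remains open; the memory bound in Proposition 1 is a natural starting point for one.
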